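\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\makeatletter
\renewcommand\@biblabel[1]{#1.}
\makeatother

\begin{document}
\title{\textbf{The exact high order block RIP threshold\\ for overlapping blocks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}
When the blocks form a partition, the block RIP condition $\delta_{tk}<\sqrt{(t-1)/t}$ is sharp for mixed $l_2/l_1$ minimization if $t\ge 4/3$. We find the constant that takes its place when the blocks overlap arbitrarily and the decoder is any algorithm that reaches them through an oracle returning a heaviest block. If
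$$\frac{1+\delta_{s}}{1-\delta_{s}}<\frac{(s-k+1)^{s-k+1}}{k\,(s-k)^{s-k}},$$
then a reweighted least squares method with polynomially many steps recovers every block $k$-sparse signal, and is stable under noise and model error. For every $k$ and every $s\ge 3k-1$ this constant is optimal: above it, every algorithm needs $\exp(N^{c})$ oracle calls in dimension $N$, although the solution is still unique. For $s=tk$ and large $k$ the right hand side tends to $e(t-1)$. The case $k=1$ gives the exact threshold of every order for model-based compressed sensing with exact projections. It is $3/5$ at order two and $23/31$ at order three.

\medskip
\noindent\textbf{Keywords}
block sparsity $\cdot$ overlapping blocks $\cdot$ block restricted isometry property $\cdot$ model-based compressed sensing $\cdot$ oracle complexity

\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}
94A12 $\cdot$ 90C59 $\cdot$ 68Q17

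\section{Introduction}\label{intro}

Compressed sensing asks for a structured signal $x\in\R^{N}$ given the data
\begin{align}\label{m1}
y=Ax+z,
\end{align}
where $A\in\R^{n\times N}$ has a nontrivial null space and $z$ is noise. A standard hypothesis on $A$ is the restricted isometry property (RIP) of Cand\`es and Tao \cite{CT}. Eldar and Mishali \cite{EM} adapted it to signals supported on a few blocks of a fixed partition of $[N]=\{1,\ldots,N\}$. Their definition makes sense for any family of blocks.

\begin{Definition}[block RIP]
A block system $\cB$ is a family of subsets of $[N]$, called blocks, whose union is $[N]$. A vector is block $s$-sparse if its support lies in a union of at most $s$ blocks. The constant $\delta_s$ of $A$ over $\cB$ is the least $\delta\ge0$ such that
$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$$
for all block $s$-sparse $v$. For real $s$ we put $\delta_s=\delta_{\lceil s\rceil}$.
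\end{Definition}

For a partition, Chen and Li \cite{CL} extended a theorem of Cai and Zhang \cite{CZ} and proved that mixed $l_2/l_1$ minimization recovers all block $k$-sparse signals if $\delta_{tk}<\sqrt{(t-1)/t}$, that is, if
\begin{align}\label{m2}
\frac{1+\delta_{tk}}{1-\delta_{tk}}<\big(\sqrt t+\sqrt{t-1}\big)^2 .
\end{align}
They also showed that the constant is sharp for this decoder when $t\ge4/3$. Related results are in \cite{RV,TG}.

Condition \eqref{m2} involves neither the number of blocks nor their lengths. This raises the question of how much it owes to their being disjoint. Blocks overlap as soon as the positions of the clusters are not known in advance, and they also overlap for wavelet trees and gene pathways. What is the sharp high order condition then?

The decoder has to change. The usual extension of the mixed norm is the latent group norm \cite{OJV}
$$\|v\|_{\cB}=\min\Big\{\sum_{B\in\cB}\|v^B\|_2:\ v=\sum_{B\in\cB}v^B,\ \mathrm{supp}(v^B)\subseteq B\Big\},$$
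and minimizing it can fail however small $\delta_s$ is. For example, let the blocks be all pairs, let $\one$ be the all-ones vector, let $A=I-\one\one^T/N$, and let $x=(1,0,\ldots,0)^T$. Then $\delta_s\le 2s/N$. For small $u>0$, however, $x-u\one$ has the same measurements as $x$, and
$$\|x-u\one\|_{\cB}\le\sqrt{(1-u)^2+(N-1)^2u^2}<1=\|x\|_{\cB}.$$
We therefore ask for the threshold over all efficient decoders. Since $\cB$ may be too large to list, we specify how it is accessed.

\begin{Definition}[block oracle]
Given nonnegative weights $w\in\R^N$, a block oracle returns a block $B\in\cB$ that maximizes $w(B)=\sum_{i\in B}w_i$.
\end{Definition}

For an explicit list of blocks the oracle is one pass through the list. For $k=1$, the blocks are the allowed supports of a structured sparsity model, and the oracle is the exact model projection of model-based compressed sensing \cite{BCDH,HIS}.

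Several sufficient conditions are known. The best block $k$-sparse approximation is NP-hard to compute for overlapping blocks \cite{BBCKS}, so algorithms use approximate projections. Jain, Rao and Dhillon \cite{JRD} reach accuracy $\varepsilon$ under a restricted condition number $\kappa$ at an order proportional to $k\kappa^2\log(\kappa\|x\|_2/\varepsilon)$. Bah, Kurtz and Schaudt \cite{BKS} use the head and tail approximations of Hegde, Indyk and Schmidt \cite{HIS}, at an order that grows with the largest number of blocks containing one coordinate. For $k=1$, Baraniuk et al.\ \cite{BCDH} assume $\delta_4\le0.1$. Projected gradient descent succeeds when $\delta_2<1/5$ by Blumensath \cite{B}, and when $\delta_2<1/3$ by Golbabaee and Davies \cite{GD}; these two results hold for more general signal sets. Optimality within a class of projected gradient methods is studied in \cite{TAG}. None of these works determines the best constant over all algorithms.

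In this paper we determine that constant. For integers $s>k\ge1$ put
\begin{align}\label{m3}
m=s-k,\qquad \kappa_*=\frac{(m+1)^{m+1}}{k\,m^{m}},\qquad
\delta_*(k,s)=\frac{\kappa_*-1}{\kappa_*+1}.
\end{align}
Theorem \ref{t1} shows that $\delta_s<\delta_*(k,s)$ allows exact, stable and robust recovery over every block system, with polynomially many oracle calls and arithmetic operations. Theorem \ref{t2} shows that for $s\ge3k-1$ no larger constant does, even if computation is free and only oracle calls are counted. Thus the threshold is exact for each fixed $k$. Since $\kappa_*=\frac mk(1+\frac1m)^{m+1}>em/k$, the condition
\begin{align}\label{m4}
\delta_{tk}\le\frac{e(t-1)-1}{e(t-1)+1}
\end{align}
is sufficient for all $k$, and for $t\ge3$ it is the best condition that does not depend on $k$. The right hand side of \eqref{m2} grows like $4t$, so at high order overlap replaces the factor $4$ by $e$.

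The main tool is a sharp null space inequality, Lemma \ref{l3}. Like \cite{CZ,CL}, its proof compares two families of sparse vectors. Their sparse representation of a polytope relies on disjointness. We sample blocks independently, as in Maurey's empirical method \cite{P}, and choose the terms of a Hoeffding decomposition \cite{H1} so that nothing is lost. The algorithm is a form of iteratively reweighted least squares \cite{DDFG} in which the weights are updated by the perceptron rule \cite{No}. The lower bound hides the true blocks among decoys, an idea familiar from oracle bounds for submodular maximization \cite{NW}. The difficulty here is to keep the RIP constant optimal while doing so.

Section \ref{2} contains the notation and four lemmas. The two theorems are proved in Section \ref{3}, and Section \ref{4} states what remains open.

\section{Preliminaries}\label{2}

For $S\subseteq[N]$, the vector $v_S$ agrees with $v$ on $S$ and vanishes on the complement $S^c$, and $\one_S$ is the indicator vector of $S$. Inequalities between vectors and the positive part $v_+$ are taken entrywise. We use the convention $0/0=0$. The numbers $m$ and $\kappa_*$ are always those of \eqref{m3}. Let
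$$\cP=\mathrm{conv}\{\one_B:B\in\cB\}.$$
Thus $p\in\cP$ means that $p_i=\Prob(i\in B)$ for some random block $B$. The model error of $x$ is
$$\sigma_k(x)=\min\{\|x_{S^c}\|_{\cB}:\ S\text{ is a union of at most }k\text{ blocks}\}.$$
For a partition this is the mixed norm of $x$ outside its $k$ largest blocks, the quantity used in \cite{CL}.

The first lemma is one half of the variational formula for the latent norm \cite{OJV}.

\begin{Lemma}\label{l1}
For every $v\in\R^N$ there is $p\in\cP$ with $\sum_i v_i^2/p_i\le\|v\|_{\cB}^2$.
\end{Lemma}

\begin{proof}
We may assume $v\ne0$. Take an optimal decomposition $v=\sum_B v^B$, and put $\pi_B=\|v^B\|_2/\|v\|_{\cB}$ and $p=\sum_B\pi_B\one_B$. By the Cauchy--Schwarz inequality, $v_i^2\le p_i\sum_{B}(v_i^B)^2/\pi_B$. Hence $\sum_i v_i^2/p_i\le\sum_B\|v^B\|_2^2/\pi_B=\|v\|_{\cB}^2$.
\end{proof}

The constant $\kappa_*$ comes from the following elementary inequality.

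\begin{Lemma}\label{l2}
For $\tau\ge0$ and $a=m\tau$, define
$$Z(\tau)=\frac{4a}{1+a}+(1+\tau)^m-1-a .$$
Then $Z(\tau)\ge k\kappa_*\,\tau/(1+\tau)$.
\end{Lemma}

\begin{proof}
Let $G(a)=(1+a/m)^{m+1}$, and note that $G'(1)=G(1)$. Taylor's formula at $1$ gives
$$G(a)=G(1)a+(a-1)^2R(a),\qquad R(a)=\int_0^1(1-u)\,G''\big(1+u(a-1)\big)\,du .$$
The function $R$ is nondecreasing on $[0,\infty)$, and setting $a=0$ shows that $R(0)=1$. So $G(a)\ge G(1)a+(a-1)^2$. Since $Z(\tau)=(1+\tau)^m-(a-1)^2/(1+a)$ and $\tau\le a$,
$$(1+\tau)Z(\tau)=G(a)-(a-1)^2\,\frac{1+\tau}{1+a}\ge G(1)a=k\kappa_*\tau .\qedhere$$
\end{proof}

The next lemma takes the place of the sparse representation of a block polytope. It is the only point in the proof of Theorem \ref{t1} where the block RIP is used.

\begin{Lemma}\label{l3}
Suppose that $\delta_s\le\delta$ with $0<\delta<1$, and put
$$\kappa=\frac{1+\delta}{1-\delta},\qquad c_\delta=\frac{2\sqrt{1+\delta}}{1-\delta}.$$
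Let $S$ be a union of at most $k$ blocks, and let $p\in\cP$ have positive entries. Then every $h\in\R^N$ satisfies
\begin{align}\label{g1}
\|h\|_2\le\Big(\frac{\kappa}{\kappa_*}\sum_{i\notin S}\frac{h_i^2}{kp_i}\Big)^{1/2}+c_\delta\|Ah\|_2 .
\end{align}
\end{Lemma}

\begin{proof}
Let $B_1,\ldots,B_m$ be independent random blocks with $\Prob(i\in B_j)=p_i$, and let $U=S\cup B_1\cup\cdots\cup B_m$. Vectors supported in $U$ are block $s$-sparse. For $i\notin S$ with $p_i<1$, put
$$\tau_i=\frac{p_i}{1-p_i},\qquad a_i=m\tau_i,\qquad Z_i=Z(\tau_i),\qquad \chi_{ij}=1-\frac{\one_{B_j}(i)}{p_i}.$$
Then $\E\chi_{ij}=0$ and $\E\chi_{ij}^2=1/\tau_i$. On these coordinates define
\begin{align*}
g^{(0)}_i&=\frac{h_i}{Z_i}\cdot\frac{2a_i}{1+a_i},\qquad\qquad
g^{(1)}_i=\frac{h_i}{Z_i}\cdot\frac{2\tau_i}{1+a_i}\sum_{j=1}^m\chi_{ij},\\
g^{(2)}_i&=\frac{h_i}{Z_i}\sum_{J\subseteq[m],\,|J|\ge2}\tau_i^{|J|}\prod_{j\in J}\chi_{ij}.
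\end{align*}
Let the three vectors vanish on all other coordinates, which belong to $U$ almost surely. Put $g=g^{(0)}+g^{(1)}+g^{(2)}$.

If $i\notin U$, then $\chi_{ij}=1$ for all $j$. Hence $g^{(0)}_i=g^{(1)}_i$, and $g_i=h_i$ by the definition of $Z$. In other words,
\begin{align}\label{g2}
h-g\quad\text{and}\quad g^{(0)}-g^{(1)}\quad\text{are supported in }U .
\end{align}
The products $\prod_{j\in J}\chi_{ij}$ are orthogonal, so
$$\E g_i^2=\frac{h_i^2}{Z_i^2}\Big(\frac{4a_i^2+4a_i}{(1+a_i)^2}+(1+\tau_i)^m-1-a_i\Big)=\frac{h_i^2}{Z_i}.$$
Since $\tau_i/(1+\tau_i)=p_i$, Lemma \ref{l2} gives
\begin{align}\label{g3}
X^2:=\E\|g\|_2^2\le\frac1{\kappa_*}\sum_{i\notin S}\frac{h_i^2}{kp_i}.
\end{align}

Next consider the quadratic form $Q(v)=(1+\delta)\|v\|_2^2-\|Av\|_2^2$, which is nonnegative on block $s$-sparse vectors. Write $g^{(1)}+g^{(2)}=\sum_{J\ne\emptyset}g^J$, where $g^J_i$ is a deterministic multiple of $\prod_{j\in J}\chi_{ij}$. Each $g^J$ has mean zero. If $J\ne J'$, then some $j$ lies in exactly one of the two sets, and averaging over $B_j$ gives $\E g^J_ig^{J'}_{i'}=0$ for all $i,i'$. So there are no cross terms when $\E Q$ is expanded along this decomposition.

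Fix $j\in J$, and let $\tilde g^J$ be obtained from $g^J$ by replacing $B_j$ with an independent copy $\tilde B_j$. The difference $g^J-\tilde g^J$ is supported in $B_j\cup\tilde B_j$. Given the other blocks, $g^J$ and $\tilde g^J$ are independent, identically distributed and centered. As $s\ge2$, we obtain
$$2\,\E Q(g^J)=\E Q(g^J-\tilde g^J)\ge0 .$$
Therefore $\E Q(g^{(1)})\ge0$ and $\E Q(g^{(2)})\ge0$.

By \eqref{g2}, the vector
$$v=h-g-(\kappa-1)(g^{(0)}-g^{(1)})=(h-\kappa g^{(0)})+(\kappa-2)g^{(1)}-g^{(2)}$$
is block $s$-sparse. Since $(\kappa-2)^2\le\kappa^2$ and $1\le\kappa^2$,
$$0\le\E Q(v)=Q(h-\kappa g^{(0)})+(\kappa-2)^2\,\E Q(g^{(1)})+\E Q(g^{(2)})\le\E Q(h-\kappa g).$$
Put $f=h-g$ and $f'=h/\kappa-g$. We have just shown that $\E\|Af'\|_2^2\le(1+\delta)\E\|f'\|_2^2$, and $f$ is block $s$-sparse. Using these facts and $f-f'=(1-1/\kappa)h$, we find
\begin{align*}
\Big(1-\frac1\kappa\Big)(1-\delta)\big(\|h\|_2^2-\kappa X^2\big)
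&=(1-\delta)\E\|f\|_2^2-(1+\delta)\E\|f'\|_2^2\\
&\le\E\|Af\|_2^2-\E\|Af'\|_2^2\\
&=\Big(1-\frac1\kappa\Big)\E\langle Ah,Af+Af'\rangle\\
&\le\Big(1-\frac1\kappa\Big)\|Ah\|_2\cdot2\sqrt{1+\delta}\,\big(\|h\|_2+X\big).
\end{align*}
As $\|h\|_2+X\le\|h\|_2+\sqrt\kappa X$, this yields $\|h\|_2-\sqrt\kappa X\le c_\delta\|Ah\|_2$. Now \eqref{g1} follows from \eqref{g3}.
\end{proof}

Finally, the oracle can test whether a vector is nearly dominated by a multiple of a point of $\cP$. The argument is Blackwell's \cite{Bl}.

\begin{Lemma}\label{l4}
Let $k',\eta>0$ satisfy $k'+\eta\le2k$, let $T\ge4k^2N/\eta^2$ be an integer, and let $\theta\in[\eta,k'+\eta]^N$. With at most $T$ oracle calls one can find either
\begin{description}
\item[{\rm(a)}] a vector $w\ge0$ with $\langle w,\theta\rangle>k'\max_{B\in\cB}w(B)+2\eta\|w\|_1$, or
\item[{\rm(b)}] a point $p\in\cP$ with $\theta\le k'p+3\eta\one$.
\end{description}
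\end{Lemma}

\begin{proof}
Start with $v=0$ and repeat the following step $T$ times. Give $w=v_+$ to the oracle, call the answer $B$, and put $d=\theta-2\eta\one-k'\one_B$. If $\langle w,d\rangle>0$, stop, since (a) holds. Otherwise replace $v$ by $v+d$. In this case
$$\|(v+d)_+\|_2^2\le\|v_++d\|_2^2\le\|v_+\|_2^2+4k^2N .$$
If we never stop, then at the end $\|v_+\|_2\le\sqrt{4k^2NT}\le\eta T$. Also $v/T=\theta-2\eta\one-k'p$, where $p$ is the average of the indicators of the $T$ answers. This gives (b).
\end{proof}

\section{Main results}\label{3}

We first describe the decoder. Its input consists of $A$, $y$, $k$, $s$ and a number $\delta$ with $0<\delta<\delta_*(k,s)$. It does not need the noise level. With $\kappa$ and $c_\delta$ as in Lemma \ref{l3}, put
\begin{gather*}
\gamma=\frac16\Big(1-\frac\kappa{\kappa_*}\Big),\qquad \lambda=\frac{2c_\delta^2}{\gamma},\qquad k'=(1+2\gamma)k,\\
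\eta=\frac{\gamma}{3N},\qquad T=\Big\lfloor\frac{4k^2N}{\eta^2}\Big\rfloor+1 .
\end{gather*}
Note that $0<\gamma<1/6$ and $k'+\eta\le 2k$. The decoder keeps a vector $\theta$, which is a fractional guess for the support of $x$. It starts from $\theta=\eta\one$ and performs $T$ rounds of the following steps.

\begin{enumerate}
\item Apply Lemma \ref{l4} to $\theta$. In case (a), replace $\theta$ by $\theta-\eta w/\|w\|_2$ and go to step 3.
\item In case (b), put $\varphi_i=(1/\theta_i-1)_+$ and solve the least squares problem
\begin{align}\label{g4}
J=\min_{u\in\R^N}\ \sum_{i=1}^N\varphi_iu_i^2+\lambda\|y-Au\|_2^2 .
\end{align}
Record $J$ and a minimizer $u$, and put $w_i=\varphi_iu_i^2/\theta_i$. If $w\ne0$, replace $\theta$ by $\theta+\eta w/\|w\|_2$.
\item Clip each entry of $\theta$ to the interval $[\eta,k'+\eta]$.
\end{enumerate}
The output $\widehat x$ is a recorded minimizer with the smallest value of $J$. The decoder solves at most $T=O(k^2N^3/\gamma^2)$ least squares problems and makes at most $T^2$ oracle calls.

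\begin{Theorem}\label{t1}
Let $\cB$ be any block system, let $s>k\ge1$, and suppose that $\delta_s\le\delta<\delta_*(k,s)$ with $\delta>0$. For all $x$ and $z$ in \eqref{m1}, the output of the decoder satisfies
\begin{align}\label{g5}
\|\widehat x-x\|_2\le\gamma^{-3/2}\Big(\frac{8\sqrt{1+\delta}}{1-\delta}\,\|z\|_2+\frac{3\,\sigma_k(x)}{\sqrt k}\Big).
\end{align}
In particular, $\widehat x=x$ if $x$ is block $k$-sparse and $z=0$.
\end{Theorem}

\begin{proof}
Let $S$ attain the minimum in $\sigma_k(x)$, and put $\sigma=\sigma_k(x)/\sqrt k$. By Lemma \ref{l1} there is $p^*\in\cP$ with
\begin{align}\label{g6}
\sum_{i\notin S}\frac{x_i^2}{kp^*_i}\le\sigma^2 .
\end{align}
Define
$$\theta^*=(1+\gamma)\one_S+\gamma kp^*+\eta\one,\qquad D=\lambda\|z\|_2^2+\sigma^2/\gamma .$$
We shall show that each round brings $\theta$ closer to $\theta^*$, unless it records a value $J\le3D/\gamma$.

Since $S$ is a union of at most $k$ blocks, $\theta^*\le k'\bar p+\eta\one$ for some $\bar p\in\cP$. In particular $\theta^*\in[\eta,k'+\eta]^N$. Moreover, in case (a),
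\begin{align}\label{g7}
\langle w,\theta-\theta^*\rangle>\eta\|w\|_1 .
\end{align}

Now consider a round in which case (b) occurs. Put
$$h=x-u,\qquad b=y-Au=Ah+z,\qquad W=\sum_{i\notin S}\varphi_iu_i^2 .$$
The blocks cover $[N]$, so $\one\le Np^0$ for some $p^0\in\cP$. Combined with (b) and $3\eta N=\gamma$, this gives $p\in\cP$ with
$$0<\theta+\gamma kp^*\le(1+4\gamma)kp .$$
Apply Lemma \ref{l3} with this $p$, and square it using $(\alpha+\beta)^2\le(1+\gamma)\alpha^2+(1+1/\gamma)\beta^2$. We have $\kappa/\kappa_*=1-6\gamma$, $(1+\gamma)^2(1+4\gamma)(1-6\gamma)\le1$ and $(1+\gamma)^2\le2$. Hence
$$(1+\gamma)\|h\|_2^2\le\sum_{i\notin S}\frac{h_i^2}{\theta_i+\gamma kp_i^*}+\lambda\|Ah\|_2^2 .$$
For $i\notin S$, the bound $1\le\theta_i+\gamma kp_i^*+(1-\theta_i)_+$ and the Cauchy--Schwarz inequality give
$$\frac{h_i^2}{\theta_i+\gamma kp_i^*}\le h_i^2+(1-\theta_i)_+\frac{(x_i-u_i)^2}{\theta_i+\gamma kp_i^*}\le h_i^2+\varphi_iu_i^2+\frac{x_i^2}{\gamma kp_i^*}.$$
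Summing over $i\notin S$ and using \eqref{g6}, we get
\begin{align}\label{g8}
\|h_S\|_2^2+\gamma\|h\|_2^2\le W+\sigma^2/\gamma+\lambda\|Ah\|_2^2 .
\end{align}
Since $\|Ah\|_2^2\le2\|b\|_2^2+2\|z\|_2^2$, it follows that every recorded pair satisfies
\begin{align}\label{g9}
\gamma\|x-u\|_2^2\le2J+2D .
\end{align}

Next we examine the update in step 2. Put $\zeta_i=\varphi_iu_i$. Then $\zeta_i^2=(1-\theta_i)w_i\le w_i$, and so $\langle w,\one_S-\theta\rangle=\|\zeta_S\|_2^2-W$. The normal equations of \eqref{g4} read $\zeta=\lambda A^Tb$. Taking the inner product with $h$ gives
$$\langle\zeta_S,h_S\rangle=W-\langle\zeta,x_{S^c}\rangle+\lambda\langle b,Ah\rangle .$$
Also $2\langle b,Ah\rangle=\|b\|_2^2+\|Ah\|_2^2-\|z\|_2^2$. Together with \eqref{g8}, these identities yield
\begin{align}\label{g10}
\langle w,\one_S-\theta\rangle
&\ge2\langle\zeta_S,h_S\rangle-\|h_S\|_2^2-W\notag\\
&=W+\lambda\|Ah\|_2^2-\|h_S\|_2^2+\lambda\|b\|_2^2-\lambda\|z\|_2^2-2\langle\zeta,x_{S^c}\rangle\notag\\
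&\ge\lambda\|b\|_2^2-D-2\langle\zeta,x_{S^c}\rangle .
\end{align}
By \eqref{g6} and $\zeta_i^2\le w_i$,
\begin{align}\label{g11}
2(1+\gamma)\langle\zeta,x_{S^c}\rangle\le2(1+\gamma)\sigma\sqrt{k\langle w,p^*\rangle}\le\gamma k\langle w,p^*\rangle+(1+\gamma)^2D .
\end{align}
Now write $\theta^*-\theta=(1+\gamma)(\one_S-\theta)+\gamma\theta+\gamma kp^*+\eta\one$, and note that $\langle w,\theta\rangle+\lambda\|b\|_2^2=J$ and $(1+\gamma)+(1+\gamma)^2\le3$. From \eqref{g10} and \eqref{g11} we obtain
\begin{align}\label{g12}
\langle w,\theta^*-\theta\rangle\ge\eta\|w\|_1+\gamma J-3D .
\end{align}

Suppose that no round records a value $J\le3D/\gamma$. Then \eqref{g12} shows that $w\ne0$ in step 2. By \eqref{g7}, \eqref{g12} and $\|w\|_1\ge\|w\|_2$, every round adds to $\theta$ a vector $\eta d$ with $\|d\|_2=1$ and $\langle d,\theta^*-\theta\rangle\ge\eta$. This lowers $\|\theta^*-\theta\|_2^2$ by at least $\eta^2$, and clipping does not raise it. But at the start $\|\theta^*-\theta\|_2^2\le4k^2N<T\eta^2$, a contradiction.

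So the smallest recorded value is at most $3D/\gamma$, and \eqref{g9} gives
$$\|\widehat x-x\|_2^2\le\frac{8D}{\gamma^2}=\frac{16c_\delta^2\|z\|_2^2+8\sigma^2}{\gamma^3}.$$
This implies \eqref{g5}.
\end{proof}

\begin{Remark}
The bound \eqref{g5} has the same form as the bound for partitions in \cite[Theorem 3.1]{CL}. Neither the hypothesis nor the constants depend on the number of blocks, their sizes or their overlaps. In the noiseless case the number of arithmetic operations needed for exact recovery does not depend on the sizes of the entries of $x$.
\end{Remark}

We now show that the constant in Theorem \ref{t1} cannot be raised by any decoder. Let
$$q=\max\{m+1,2k\},\qquad \mu=\frac kq\Big(1-\frac1q\Big)^m .$$
If $s\ge3k-1$, then $q=m+1$ and $\mu=1/\kappa_*$, so that $(1-\mu)/(1+\mu)=\delta_*(k,s)$.

\begin{Theorem}\label{t2}
Let $s>k\ge1$ and $\varepsilon>0$. There is $c>0$ such that, for infinitely many $N$, there are a matrix $A$, a vector $y$, and a random choice of a block system $\cB$, a block oracle for $\cB$ and a signal $x\in\R^N$, with the following properties.
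\begin{description}
\item[{\rm(1)}] For every outcome, $x$ is block $k$-sparse, $y=Ax$, and
$$\delta_s<\min\Big\{1,\ \frac{1-\mu}{1+\mu}+\varepsilon\Big\}.$$
\item[{\rm(2)}] If a randomized algorithm is given $A$ and $y$ and makes at most $\exp(N^c)$ oracle calls, then its output satisfies $\|\widehat x-x\|_2\le\|x\|_2/4$ with probability at most $\exp(-N^c)$.
\end{description}
In particular, the condition $\delta_s<\delta_*(k,s)$ is sharp whenever $s\ge3k-1$.
\end{Theorem}

\begin{proof}
Put $\alpha=k/q\le1/2$. Choose $0<\mu'<\mu$ with $\frac{1-\mu'}{1+\mu'}<\frac{1-\mu}{1+\mu}+\varepsilon$. The construction has integer parameters $r$, $R$ and $L$, where $k$ divides $L$. We write $o(1)$ for a quantity that can be made arbitrarily small, uniformly in all other choices, by taking first $r$ and $R$ large and then $L$ large.

\medskip\noindent\emph{Step 1: the signals and the matrix.}
Let $\Lambda=\{-1,1\}^r$. The coordinates are the quadruples $(v,\omega,a,\pi)$, where $v\in[L]^r$, $\omega\in[q]^\Lambda$, $a\in[L]$, and $\pi$ is a permutation of $[R]$. For fixed $r$ and $R$, the dimension $N$ is a constant multiple of $L^{r+1}$. We write $\E_v$, $\E_\omega$, $\E_a$ for uniform averages, and $\|f\|^2=\|f\|_2^2/N$. For $b\in\Lambda$ put
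$$\psi_b(\omega)=\one\{\omega_b\le k\},\qquad \phi_b=\frac{\psi_b-\alpha}{\sqrt{\alpha(1-\alpha)}}.$$
The $\psi_b$ are independent Bernoulli variables with mean $\alpha$, and the $\phi_b$ are orthonormal.

The \emph{secret} consists of sign vectors $\xi^1,\ldots,\xi^r\in\{-1,1\}^L$ and a map $\rho:[L]\to[k]$ that takes each value $L/k$ times. They are chosen independently and uniformly, and $\Prob$ refers to this choice. Write $\xi(v)=(\xi^1_{v_1},\ldots,\xi^r_{v_r})\in\Lambda$. The signal and the $k$ \emph{hidden blocks} are
$$x^\xi(v,\omega,a,\pi)=\psi_{\xi(v)}(\omega),\qquad H_l=\{(v,\omega,a,\pi):\ \psi_{\xi(v)}(\omega)=1,\ \rho(a)=l\}.$$
Let $K$ be the span of the vectors $x^\xi-\alpha\one$ over all $\xi$, let $P_K$ be the orthogonal projection onto $K$, and put
$$A=\sqrt{\frac2{1+\mu'}}\,(I-P_K),\qquad y=\alpha A\one .$$
Then $A$ and $y$ do not depend on the secret, $Ax^\xi=y$, and the support of $x^\xi$ is $H_1\cup\cdots\cup H_k$.

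\medskip\noindent\emph{Step 2: the decoys, and the proof of \emph{(2)}.}
Call a set $\cE$ of secrets \emph{large} if $\Prob(\cE)\ge e^{-\sqrt L}$. For each large $\cE$ and each $l\in[k]$ define the profile
$$\vartheta(v,\omega,a)=\Prob\big(\psi_{\xi(v)}(\omega)=1,\ \rho(a)=l\ \big|\ \cE\big)$$
and the $R$ \emph{decoys}
$$D_j=\{(v,\omega,a,\pi):\ \pi(j)\le R\,\vartheta(v,\omega,a)+1\},\qquad j\in[R].$$
Each coordinate lies in $\min\{R,\lfloor R\vartheta\rfloor+1\}$ of these $R$ sets. So they cover all coordinates, and
\begin{align}\label{g13}
\frac1R\sum_{j=1}^R\one_{D_j}\ge\vartheta=\E\big[\one_{H_l}\mid\cE\big].
\end{align}
Let $\cB$ consist of the hidden blocks and all decoys, for all large $\cE$ and all $l$. The family of decoys does not depend on the secret. The oracle returns the first heaviest decoy in a fixed order, unless some hidden block is strictly heavier, in which case it returns a heaviest hidden block.

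Fix $w\ge0$ and $l$, and let $\cE$ be the set of secrets for which $H_l$ is strictly heavier than every decoy. If $\cE$ were large, then by \eqref{g13} one of its own decoys would have weight at least $\E[w(H_l)\mid\cE]$, which exceeds the weight of every decoy. Hence $\Prob(\cE)<e^{-\sqrt L}$.

Consider an algorithm that makes at most $M$ calls, and fix its random bits. If it is answered by decoys only, its queries and its output $\widehat x_0$ do not depend on the secret. By the last paragraph, the actual run is the same except with probability at most $Mke^{-\sqrt L}$. Furthermore $\|x^\xi\|^2=\alpha$, and
$$\|x^\xi-x^{\tilde\xi}\|^2=2\alpha(1-\alpha)\,\E_v\one\{\xi(v)\ne\tilde\xi(v)\}\ge\frac\alpha L\,\#\{i:\xi^1_i\ne\tilde\xi^1_i\}.$$
So if $x^\xi$ and $x^{\tilde\xi}$ are both within $\sqrt\alpha/4$ of $\widehat x_0$, then $\xi^1$ and $\tilde\xi^1$ differ in at most $L/4$ places. For fixed $\tilde\xi$ this has probability at most $e^{-L/8}$, by Hoeffding's inequality \cite{H2}. The algorithm therefore succeeds with probability at most $Mke^{-\sqrt L}+e^{-L/8}$. With $c=1/(3r+3)$ we have $N^c=O(L^{1/3})$, and (2) follows for large $L$.

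\medskip\noindent\emph{Step 3: two estimates for the profiles.}
Fix a large $\cE$ and $l\in[k]$, and put
$$\nu_v(b)=\Prob(\xi(v)=b\mid\cE),\qquad \bar\vartheta(v,\omega)=\frac1k\sum_{b\in\Lambda}\nu_v(b)\psi_b(\omega).$$
The first estimate is that, for every $(v,\omega)$,
\begin{align}\label{g14}
\E_a\big|\vartheta(v,\omega,a)-\bar\vartheta(v,\omega)\big|=o(1).
\end{align}
Indeed, let $\epsilon_a$ be the sign of the difference, and let $Y=\E_a\,\epsilon_a(\one\{\rho(a)=l\}-1/k)$. The left hand side equals $\E[\psi_{\xi(v)}(\omega)Y\mid\cE]$. We have $Y\le1$, and $\Prob(Y>u)\le e^{-u^2L/2}$ by Hoeffding's inequality for sampling without replacement \cite{H2}. So the left hand side is at most $u+e^{\sqrt L-u^2L/2}$, and we take $u=L^{-1/8}$.

For the second estimate, let $f\in K$ with $\|f\|=1$. Then $f=\sum_bF(v,b)\phi_b(\omega)$, where $\E_v\sum_bF(v,b)^2=1$ and $F$ is a linear combination of the functions
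\begin{align}\label{g15}
(v,b)\mapsto\one\{b=\tilde\xi(v)\}=\prod_{j=1}^r\frac{1+b_j\tilde\xi^j_{v_j}}2 .
\end{align}
We claim that, when $L$ is large in terms of $r$,
\begin{align}\label{g16}
\E_v\sum_{b\in\Lambda}\nu_v(b)F(v,b)^2\le2\,(3/4)^r .
\end{align}
First take a function on $[L]\times\{-1,1\}$ of the form $G(i,b)=g_0+bg_i$, with values in a Euclidean space with norm $|\cdot|$. Put $\Sigma=\E_i\sum_b|G(i,b)|^2=2|g_0|^2+2\E_i|g_i|^2$. For uniform signs $\xi_1,\ldots,\xi_L$,
$$\E_i|G(i,\xi_i)|^2=\frac\Sigma2+\frac2L\sum_{i=1}^L\xi_i\langle g_0,g_i\rangle .$$
The squares of the coefficients of the $\xi_i$ sum to at most $\frac4L|g_0|^2\E_i|g_i|^2\le\Sigma^2/(4L)$. By Hoeffding's inequality, $\E_i|G(i,\xi_i)|^2\le3\Sigma/4$ except with probability at most $e^{-L/8}$.

By \eqref{g15}, $F$ has the form of $G$ in each pair $(v_j,b_j)$, with values in the space of functions of the other variables. Substituting $b_j=\xi^j_{v_j}$ in one pair preserves this form in the remaining pairs. Making the $r$ substitutions in turn, we find that $\E_vF(v,\xi(v))^2\le(3/4)^r$ except with probability at most $re^{-L/8}$. This quantity never exceeds $1$, and its conditional mean given $\cE$ is the left hand side of \eqref{g16}. That mean is thus at most $(3/4)^r+re^{\sqrt L-L/8}$, which proves \eqref{g16}.

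\medskip\noindent\emph{Step 4: the block RIP.}
Fix any secret, a union $U$ of $s$ blocks, and $f\in K$ with $\|f\|=1$. We shall prove that
\begin{align}\label{g17}
\|f_{U^c}\|^2\ge\mu-o(1).
\end{align}
Suppose that $U$ is made of $i$ distinct hidden blocks and $s-i$ decoys, with repetitions allowed. Denote the data of the $d$th decoy by $\vartheta_d$, $\bar\vartheta_d$ and $\nu_{d,v}$.

Fix $(v,\omega,a)$. The values of $\pi$ at $s$ or fewer distinct points are within $s^2/R$, in total variation, of independent uniform elements of $[R]$. For independent values, the $d$th decoy is avoided with probability at least $1-\vartheta_d-1/R$. These events are independent for different indices $j$, and nested for equal ones. So the fraction of $\pi$ that avoid all the decoys is at least $\prod_d(1-\vartheta_d)-2s^2/R$. Now replace $\vartheta_d$ by $\bar\vartheta_d$ using \eqref{g14}, and average over $a$. As $f$ depends only on $(v,\omega)$, we get
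$$\|f_{U^c}\|^2\ge\E_v\E_\omega\Big[f^2\Big(1-\frac ik\psi_{\xi(v)}\Big)\prod_d(1-\bar\vartheta_d)\Big]-o(1).$$

Let $\beta=(3/4)^{r/2}$ and $\Lambda_v=\{b:\max_d\nu_{d,v}(b)>\beta\}$. Put $f'=\sum_{b\notin\Lambda_v}F(v,b)\phi_b$. By \eqref{g16}, $\|f-f'\|^2\le2s\beta$. Let $\vartheta'_d$ be obtained from $\bar\vartheta_d$ by replacing $\psi_b$ with $\alpha$ for all $b\notin\Lambda_v$. Then
$$\E_\omega(\bar\vartheta_d-\vartheta'_d)^2\le\sum_{b\notin\Lambda_v}\nu_{d,v}(b)^2\le\beta .$$
Expanding the fourth power gives $\E_\omega f'^4\le C(\E_\omega f'^2)^2$, where $C=3+\E_\omega\phi_b^4$ depends only on $\alpha$. Hence $\E_\omega f'^2|\bar\vartheta_d-\vartheta'_d|\le\sqrt{C\beta}\,\E_\omega f'^2$. It follows that
\begin{align}\label{g18}
\|f_{U^c}\|^2\ge\E_v\E_\omega\Big[f'^2\Big(1-\frac ik\psi_{\xi(v)}\Big)\prod_d(1-\vartheta'_d)\Big]-o(1).
\end{align}

Fix $v$. The function $f'$ depends only on the $\psi_b$ with $b\notin\Lambda_v$. Each factor $1-\vartheta'_d$ is a nonnegative nonincreasing function of the $\psi_b$ with $b\in\Lambda_v$, and has mean $1-1/q$. We use Harris' inequality \cite{Ha}: the mean of a product of nonnegative nonincreasing functions of independent variables is at least the product of their means. If $\xi(v)\in\Lambda_v$, it shows that the inner mean in \eqref{g18} is at least
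$$\Big(1-\frac ik\alpha\Big)\Big(1-\frac1q\Big)^{s-i}\E_\omega f'^2 .$$
If $\xi(v)\notin\Lambda_v$, then the product over $d$ is independent of the other two factors, and
$$\E_\omega f'^2\psi_{\xi(v)}=(1-\alpha)F(v,\xi(v))^2+\alpha\sum_{b\notin\Lambda_v,\ b\ne\xi(v)}F(v,b)^2\le(1-\alpha)\E_\omega f'^2,$$
because $\alpha\le1/2$. In both cases the inner mean is at least $\Phi(i)\,\E_\omega f'^2$, where
$$\Phi(i)=\Big(1-\frac ik(1-\alpha)\Big)\Big(1-\frac1q\Big)^{s-i}.$$
The function $\log\Phi$ is concave on $[0,k]$, so $\Phi$ is smallest at an endpoint. We have $\Phi(k)=\mu$, and $\Phi(0)\ge\mu$ because $(1-1/q)^k\ge1-\alpha\ge\alpha$. Since $\|f'\|^2\ge1-2s\beta$, this proves \eqref{g17}.

Choose $r$ and $R$ so that the right hand side of \eqref{g17} is at least $\mu'$ for all large $L$. Let $P_U$ be the coordinate projection onto $U$. Then the operator norms satisfy $\|P_KP_U\|^2=\|P_UP_K\|^2\le1-\mu'$. So every $u$ supported in $U$ obeys
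$$\frac{2\mu'}{1+\mu'}\|u\|_2^2\le\|Au\|_2^2\le\frac2{1+\mu'}\|u\|_2^2 .$$
Thus $\delta_s\le(1-\mu')/(1+\mu')$, and (1) is proved.
\end{proof}

\begin{Remark}
If $s\ge3k-1$, then $s\ge2k$. As $\delta_s<1$, the signal in Theorem \ref{t2} is the only block $k$-sparse solution of $Ax=y$. What fails above the threshold is therefore the ability to find the solution with few oracle calls.
\end{Remark}

For $k=1$ the restriction $s\ge3k-1$ excludes nothing, and the two theorems settle every order.

\begin{Corollary}
Let $s\ge2$ be an integer. Consider structured sparsity models given by an exact projection oracle, and let $\delta_s$ be the RIP constant on unions of $s$ allowed supports. The supremum of the numbers $\delta$ for which $\delta_s\le\delta$ permits recovery in every such model with polynomially many projections is
$$\frac{s^s-(s-1)^{s-1}}{s^s+(s-1)^{s-1}} .$$
For $s=2,3,4$ it equals $3/5$, $23/31$ and $229/283$.
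\end{Corollary}

\section{Conclusion}\label{4}

We have found the high order block RIP threshold for efficient recovery over arbitrary block systems given by a block oracle. It equals $\delta_*(k,s)$ for every $k$ and every $s\ge3k-1$. In terms of the restricted condition number at order $tk$, it tends to $e(t-1)$ as $k$ grows, whereas mixed $l_2/l_1$ minimization tolerates $(\sqrt t+\sqrt{t-1})^2$ for a partition.

Two cases are not settled here. First, for $k<s<3k-1$ the constants in the two theorems differ. At $s=2k$ they tend to $(e-1)/(e+1)\approx0.462$ and $(2\sqrt e-1)/(2\sqrt e+1)\approx0.535$ as $k\to\infty$. Second, Theorem \ref{t1} applies to explicit lists of blocks, but Theorem \ref{t2} is an oracle bound and uses a very large block system. We do not know whether an efficient decoder that reads a list of polynomial length can improve on \eqref{m4}.

\end{document}
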